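# Independent Screening and the Sample Complexity of Stochastic Generalized-Smooth Optimization beyond Linear Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2025) showed that SGD with independently sampled normalization finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ samples. Their result requires curvature at most $L_0+L_1\|\nabla F\|^\alpha$ with $\alpha\le1$, and an almost sure affine bound on the noise with slope below one. We treat every $\alpha\le2$ under an affine bound, of any slope, on the $p$-th moment of the noise, where $1<p\le2$. We propose a method that screens its steps with independent samples. For $\epsilon\le(L_0/L_1)^{1/\alpha}$, we prove that its sample complexity is minimax optimal up to constants depending only on $\alpha$ and $p$. The complexity has two transitions in terms of the initial gap $\Delta$. It is of order $\Delta$ for $\alpha\le1$, of order $\Delta\log\Delta$ for $1<\alpha\le2$ at any positive noise level, and infinite for $\alpha>2$ and large $\Delta$. We also obtain nearly matching bounds when curvature and noise grow arbitrarily with the gradient norm.

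## 1 Introduction

Generalized smoothness lets the curvature of an objective $F$ grow with its gradient norm (Zhang et al., 2020a). Yang et al. (2025, Theorem 2) considered the growth law $L_0+L_1\|\nabla F\|^\alpha$ with $\alpha\le1$. Their IAN-SGD algorithm draws one sample for the direction and another for the normalization. If the noise is almost surely at most $\tau_1\|\nabla F\|+\tau_2$ with $\tau_1<1$, it visits an $\epsilon$-stationary point with probability at least $1/2$. The leading term of its complexity is
$$256\Lambda^2\epsilon^{-4},\qquad \Lambda=\Delta+\tfrac12(L_0+L_1)(1+4\tau_2^2)^2 .$$

Linear growth is now well understood. For $\alpha=1$ and noise with bounded $p$-th moment, Liang and Luo (2026) determined the optimal complexity. Less is known for $\alpha>1$, although the logarithmic barrier already has $\alpha=2$. The analysis of Li et al. (2023) requires $\alpha<2$ and finite variance, and it pays for the largest curvature on a sublevel set. The analysis of Tyurin (2025) requires light tails and multiplies the leading term by a logarithm. That work leaves heavy tails as an open question. This leads us to two questions.

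- *Q1: What is the optimal sample complexity when curvature grows superlinearly and the noise satisfies only a moment bound?*
- *Q2: Are the restrictions $\alpha\le1$ and $\tau_1<1$ artifacts of the analysis, or does the problem become harder beyond them?*

### 1.1 Our Contributions

Let $q=p/(p-1)$, and put
$$N=\frac{\Delta(L_0+L_1\epsilon^\alpha)}{\epsilon^2},\qquad B=\Big(1+\tau_1+\frac{\tau_2}{\epsilon}\Big)^{q}.$$

We propose Screened IAN-SGD, which converges for all $\alpha\le2$, $\tau_1\ge0$ and $p\in(1,2]$. Its complexity is $O(NB)$ plus an explicit term that appears only for $\alpha>1$ and is $O(\epsilon^{-1}\log(1/\epsilon))$ as $\epsilon\to0$. Under finite variance and for small $\epsilon$, the complexity is therefore $O(\Delta L_0\tau_2^2\epsilon^{-4})$, with no logarithmic factor.

We prove that both terms are necessary for every randomized algorithm (Theorem 1). The second term comes from a new hard instance with hidden walls. The same instance shows that $\tau_1=1$ is a true threshold for almost surely bounded noise when $\alpha>1$.

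For arbitrary nondecreasing growth of curvature and noise, we determine the complexity up to a logarithm and a constant rescaling of $\Delta$ (Theorem 2). In particular, no finite bound exists for $\alpha>2$ and large $\Delta$.

## 2 Related Work

**Generalized-Smoothness.** Chen et al. (2023) studied exponents $\alpha\in[0,1]$, and Li et al. (2023) introduced general growth functions. With exact gradients, Tyurin (2025) proved the upper bound $O(N)$ for $\alpha\le2$, and handled $\alpha>2$ by assuming bounded gradients. Our lower bounds show that $O(N)$ is optimal and that some extra assumption is necessary for $\alpha>2$.

**Algorithms for Generalized-Smooth Optimization.** Liu and Zhou (2025) analyzed normalized momentum for $\alpha=1$ under affine $p$-th moment bounds. For $\alpha\le1$, our method reduces to mini-batch normalized SGD, as analyzed by Liang and Luo (2026), and we claim no new algorithm in that range. We use the median selection rule of Nemirovski and Yudin (1983); see also Hsu and Sabato (2016). Testing a step before accepting it is familiar from stochastic line search (Paquette and Scheinberg, 2020). Estimating a function difference from gradients at random points of a segment appears in Zhang et al. (2020b) and Cutkosky et al. (2023).

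**Lower Bounds.** We build on the chain function and random rotations of Carmon et al. (2020), and on the Bernoulli oracle of Arjevani et al. (2023). Rudomanov et al. (2026) also handle distant queries by joining a hard instance to a radial function. Our logarithmic factor is related to the cost of repetition in noisy decision trees (Feige et al., 1994).

| Work | Growth | Noise | Complexity |
|---|---|---|---|
| Yang et al. (2025) | $\alpha\le1$ | a.s. affine, $\tau_1<1$ | $O(\Lambda^2\epsilon^{-4})$ plus lower order |
| Li et al. (2023) | $\alpha<2$ | bounded variance | $O(\epsilon^{-4})$, sublevel-set constants |
| Tyurin (2025) | $\alpha\le2$ | light tails, $\tau_1=0$ | $O(NB\log N)$ with $q=2$ |
| Liang and Luo (2026) | $\alpha=1$ | $p$-th moment, $\tau_1=0$ | $\Theta(NB)$ |
| Theorem 1 | $\alpha\le2$ | $p$-th moment, any $\tau_1$ | $\Theta(\mathcal T)$, see (4) |

*Table 1: Sample complexity at constant success probability.*

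## 3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The functions $\ell$ and $\sigma$ bound the curvature and the noise. They are nonnegative, continuous and nondecreasing on $[0,\infty)$, with $\ell(0)>0$. For $u>0$, define
$$r(u)=\frac u{\ell(u)},\quad E(u)=\int_0^u r(s)\,ds,\quad B(u)=\Big(1+\frac{\sigma(u)}u\Big)^q,\quad v(u)=\log\Big(1+\frac{u^q}{\sigma(u)^q}\Big),$$
with $v(u)=\infty$ if $\sigma(u)=0$. The positive constants $c,C$ depend only on $p$ and $\alpha$, and may change from line to line.

## 4 Generalized-Smooth Nonconvex Optimization

We minimize $F:\mathbb R^d\to\mathbb R$, starting from the origin.

**Assumption 1 (Generalized-smooth).** We have $F(0)-\inf F\le\Delta$. The gradient is locally Lipschitz, and $\|\nabla^2F\|\le\ell(\|\nabla F\|)$ almost everywhere.

By continuity, the local Lipschitz constant of $\nabla F$ at every $w$ is then at most $\ell(\|\nabla F(w)\|)$.

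**Assumption 2 (Moment bound).** A query at $w$ returns $g(w,\xi)$ for a fresh independent sample $\xi$, where
$$\mathbb E\,g(w,\xi)=\nabla F(w),\qquad \|g(w,\xi)-\nabla F(w)\|_p\le\sigma(\|\nabla F(w)\|).$$

Our main setting is
$$\ell(u)=L_0+L_1u^\alpha,\qquad \sigma(u)=\tau_1u+\tau_2,\qquad L_0,L_1>0,\quad\tau_1,\tau_2\ge0.\tag{1}$$
Here $N=\Delta/(\epsilon r(\epsilon))$ and $B=B(\epsilon)$. The hypotheses of Yang et al. (2025, Theorem 2) imply Assumptions 1 and 2 with (1) and $p=2$.

We use the success criterion of that theorem. A randomized algorithm knows the parameters and produces points $w_0=0,w_1,\dots,w_T$, querying once at each of the first $T$. It succeeds if $\min_t\|\nabla F(w_t)\|\le\epsilon$. Let $T^*$ be the least $T$ for which some algorithm succeeds with probability at least $1/2$ on every instance in every dimension.

The next two lemmas are proved in Appendix A.

**Lemma 1 (Local descent).** Let Assumption 1 and (1) hold with $0\le\alpha\le2$, and let $G=\|\nabla F(w)\|$.

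1. The function $ur(u)$ is nondecreasing, and $r(u')\ge r(u)\min\{u/u',u'/u\}$. The minimum of $r$ on a closed interval is attained at an endpoint. If $\alpha\le1$, then $r$ is nondecreasing.
2. If $G\le u$ and $\|w'-w\|\le r(u)/4$, then $\|\nabla F(w')-\nabla F(w)\|\le4\ell(u)\|w'-w\|\le u$.
3. If $G>0$, $\|g-\nabla F(w)\|\le G/4$ and $\|w'-w\|\le r(G)/16$, then $\|\nabla F(w')\|\le5G/4$ and $\langle\nabla F(w'),g/\|g\|\rangle\ge G/4$.

**Lemma 2 (Robust estimation).** Given $\lambda\ge0$ and $0<\delta\le1/2$, there is an estimator that uses at most
$$C\Big(1+\frac{\log(1/\delta)}{\log(1+\lambda^{-q})}\Big)$$
independent copies of a random vector $X$ and has the following property. For any $s>0$ with $\|X-\mathbb EX\|_p\le\lambda s$, it is within $s/8$ of $\mathbb EX$ with probability at least $1-\delta$. It does not need to know $s$.

## 5 Independent Sampling under Almost Sure Noise Bounds

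We first keep the noise model of Yang et al. (2025):
$$\|g(w,\xi)-\nabla F(w)\|\le\tau_1\|\nabla F(w)\|+\tau_2\quad\text{almost surely}.\tag{2}$$
For $\tau_1<1$, consider the following variant of IAN-SGD, with independent samples $\xi_t,\xi_t'$:
$$w_{t+1}=w_t-\frac{g(w_t,\xi_t)}{32\max\{\ell(\epsilon)(1+\tau_2/\epsilon)^2,\ \ell(h_t)\}},\qquad h_t=\frac{\|g(w_t,\xi_t')\|+\tau_2}{1-\tau_1}.\tag{3}$$

**Proposition 1 (Two samples per iteration).** Let Assumptions 1 and 2, (1) and (2) hold with $0\le\alpha\le2$ and $\tau_1<1$. Then (3) succeeds with probability at least $1/2$ once the number of iterations is at least
$$\frac{128\Delta}{\epsilon^2}\max\Big\{\ell(\epsilon)\Big(1+\frac{\tau_2}\epsilon\Big)^2,\ \ell\Big(\frac{2(\epsilon+\tau_2)}{1-\tau_1}\Big)\Big\}.$$

The proof is in Appendix B. This bound is linear in $\Delta$ and covers $1<\alpha\le2$ at constant batch size.

## 6 Screened IAN-SGD for Stochastic Generalized-Smooth Optimization

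### 6.1 Independent Normalization and Its Limitations

Two obstacles arise when (2) is replaced by a moment bound.

- *No certificate.* The normalizer $h_t$ no longer bounds the gradient norm. A very large gradient can produce a small sample.
- *Unbounded damage.* For $\alpha>1$ we have $\int^\infty du/\ell(u)<\infty$. The gradient can therefore become arbitrarily large and return to normal within a bounded distance. An algorithm that crosses such a wall unnoticed may lose all its progress.

Estimating every gradient with high confidence avoids both problems, but it multiplies $NB$ by a logarithm. We use high-confidence estimates only at one coarse scale.

### 6.2 Screened IAN-SGD

For $\alpha>1$, define
$$u_*=\Big(\frac{L_0}{L_1}\Big)^{1/\alpha},\qquad u_0=\max\Big\{\epsilon,\ u_*,\ \frac{\tau_2}{1+\tau_1}\Big\},\qquad J=\frac{\Delta}{\epsilon\,r(u_0)},$$
$$m=\max\{1,\lfloor N\min\{1,2/J\}\rfloor\},\qquad M=\lceil3200N/m\rceil,\qquad n_{\rm pr}=M(1+\lceil J/N\rceil).$$
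A *probe* at $w$ is the estimator of Lemma 2 applied to $g(w,\xi)$, with $\lambda=\sigma(u_0)/u_0$ and $\delta=1/(100n_{\rm pr})$. For all $\alpha$, set
$$b=\lceil10^{4q}B\rceil,\qquad\rho(u)=\min\{r(\epsilon),\ r(\max\{u,\epsilon\})\}.$$

**Ordinary step from $w$.** Average $b$ samples at $w$ to obtain $\bar g$. Propose
$$w^+=w-\eta e,\qquad e=\bar g/\|\bar g\|,\qquad\eta=\rho(\|\bar g\|)/64,$$
with $e=0$ if $\bar g=0$. If $\alpha\le1$ or $J\le2N$, move to $w^+$. Otherwise, move only if both of the following tests pass on fresh samples.

- *Wall test.* Probe at $\lceil J/N\rceil$ equally spaced points of $[w,w^+]$, including both endpoints. Every result must have norm at most $6u_0$.
- *Slope test.* Average $b$ independent copies of $\langle g(w-\vartheta\eta e,\xi),e\rangle$, where $\vartheta$ is uniform on $[0,1]$. The average must be nonnegative.

**Screened IAN-SGD.** If $\alpha\le1$, take $\lceil3200N\rceil$ ordinary steps. If $\alpha>1$, run $M$ epochs. Each epoch begins with a probe $\hat g$ at the current point $w$.

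- If $\|\hat g\|\ge2u_0$, take the single *certified step* $w\leftarrow w-\hat g/(64\ell(\|\hat g\|))$.
- Otherwise, take $m$ ordinary steps.

### 6.3 Convergence Analysis of Screened IAN-SGD

Let $C_*\ge2$ be a sufficiently large absolute constant. We assume $\Delta\ge C_*E(\epsilon)$. This excludes little, because the origin is already $\epsilon$-stationary when $\Delta\le E(\epsilon)$; see (13).

**Theorem 1 (Optimal sample complexity).** Consider Assumptions 1 and 2 with (1), where $0\le\alpha\le2$ and $\Delta\ge C_*E(\epsilon)$. Define
$$\mathcal T=\frac{\Delta(L_0+L_1\epsilon^\alpha)}{\epsilon^2}\Big(1+\tau_1+\frac{\tau_2}\epsilon\Big)^{\frac p{p-1}}+\mathbf 1_{\{\alpha>1\}}\frac{J\log(1+J)}{v(u_0)}.\tag{4}$$

- **(a)** Screened IAN-SGD uses at most $C\mathcal T$ samples and succeeds with probability at least $1/2$.
- **(b)** We always have $T^*\ge cNB$.
- **(c)** If $\alpha>1$ and $\epsilon\le u_*$, then $T^*\ge c\mathcal T$.

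Thus $T^*=\Theta(\mathcal T)$ whenever $\alpha\le1$ or $\epsilon\le u_*$. In the remaining case we do not prove that the second term is necessary. There, (a) and (b) differ by at most a factor $C\log(2+J)$, by (8). The proof is in Appendices C–F.

Fix $\tau_2>0$ and let $\epsilon\to0$. Then $T^*=\Theta(\Delta L_0\tau_2^q\epsilon^{-2-q})$ for every $\alpha\le2$, as for $L_0$-smooth functions. If instead we fix $\epsilon\le u_*$ and let $\Delta\to\infty$, then $T^*=\Theta(\Delta\log\Delta)$ whenever $1<\alpha\le2$ and $\tau_1+\tau_2>0$.

**Remark 1 (The threshold $\tau_1=1$).** Fix $1<\alpha\le2$, $\epsilon\le u_*$ and $\tau_2\ge5\epsilon$, and impose (2). For every $\tau_1<1$, Proposition 1 gives complexity $O(\Delta)$. For $\tau_1=1$, every algorithm needs $\Omega(\Delta\log\Delta)$ samples. This is proved at the end of Appendix F.

**Remark 2 (Scope).** Independent repetition gives success probability $1-\delta$ at a cost factor $O(\log(1/\delta))$. Appendix C also shows how to output a single point. Unlike (3), the screened method uses batches of size $\Theta(B)$. Our lower bounds concern the local condition in Assumption 1 and the oracle in Assumption 2, which provides no function values.

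#### 6.3.1 Proof outline and novelty

A probe with a small result certifies a ball of radius of order $r(u_0)$. Inside this ball, a poor gradient estimate causes little expected damage, so constant confidence is enough. The ordinary steps have total length $O(\Delta/\epsilon)$, so only $O(1+J)$ probes are needed. When a step is longer than the certified radius, the wall test certifies the whole segment and the slope test controls the expected increase of $F$.

For the lower bound, we place possible walls at many random positions along a gentle slope. Each wall has its own hidden bypass direction. With positive probability the oracle omits a wall from its answer, so no finite test proves that a wall is absent. Missing even one wall leaves the algorithm on a plateau that carries a much longer hard problem. Finding all the walls costs a coupon-collector logarithm.

#### 6.3.2 Arbitrary growth of curvature and noise

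**Theorem 2 (General growth).** For any $\ell,\sigma$ as in Section 3, define
$$\mathcal Q(\Delta)=\Delta\sup\Big\{\frac{\ell(u)B(u)}{u^2}:\ u\ge\epsilon,\ E(u)\le\Delta\Big\}.$$
If $\Delta\ge C_*E(\epsilon)$, then, with constants depending only on $p$,
$$c\,\mathcal Q(\Delta/C_*)\le T^*\le C\,\mathcal Q(\Delta)\log(2+\mathcal Q(\Delta)).$$

The proof is in Appendices E and G. If $E(\infty)=\infty$, the complexity is $O(\epsilon^{-2-q}\log(1/\epsilon))$, however fast the noise grows. Under (1) with $\alpha>2$, we have $E(\infty)<\infty$ and $\ell(u)/u^2\to\infty$. Hence $T^*=\infty$ for $\Delta\ge C_*E(\infty)$, even with exact gradients.

## 7 Conclusion

Independent samples can certify a step as well as normalize it. This gives optimal sample complexity up to quadratic curvature growth under affine moment bounds. Beyond linear growth, noise forces a new logarithmic term, and beyond quadratic growth no general guarantee exists. Two questions remain: whether the second term of (4) is necessary for $\epsilon>u_*$, and what the exact logarithmic correction in Theorem 2 is.

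## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The function $ur(u)=(L_0u^{-2}+L_1u^{\alpha-2})^{-1}$ is nondecreasing, and $r(u)/u$ is nonincreasing. Together these give the comparison in part 1. The derivative of $1/r$ has the sign of $(\alpha-1)L_1u^\alpha-L_0$, which gives the other two claims.

For part 2, move from $w$ toward $w'$. Until the gradient has changed by $u$, its norm is at most $2u$, so its rate of change is at most $\ell(2u)\le4\ell(u)$. A change of $u$ therefore requires distance at least $r(u)/4$.

For part 3, part 2 gives $\|\nabla F(w')-\nabla F(w)\|\le G/4$. Hence $\|\nabla F(w')-g\|\le G/2$, while $\|g\|\ge3G/4$. ∎

**Proof of Lemma 2.** For independent centered real variables, von Bahr and Esseen (1965) proved $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$. Taking inner products with an independent standard Gaussian vector extends this to Euclidean vectors. So the mean $\bar X_b$ of $b$ copies satisfies
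$$\|\bar X_b-\mathbb EX\|_p\le2b^{-1/q}\|X-\mathbb EX\|_p.\tag{5}$$

If $\lambda=0$, one sample suffices. Otherwise, form $k$ independent means of $b_0=\lceil(400\lambda)^q\rceil$ samples each. Return a mean for which the smallest ball centered at it and containing more than half the means has the least radius. If more than half the means lie within $s/24$ of $\mathbb EX$, that radius is at most $s/12$. The ball then contains one of these means, so the error is at most $s/8$.

Put $\pi=\min\{1/8,48\lambda\}$. By (5) and Markov's inequality, each mean has error above $s/24$ with probability at most $\pi$. The estimator therefore fails with probability at most $2^k\pi^{k/2}$. Take $k=\lceil2\log(1/\delta)/\log(1/(4\pi))\rceil$.

If $\lambda\le1/400$, then $b_0=1$ and $\log(1/(4\pi))\ge c\log(1+\lambda^{-q})$. Otherwise $b_0k\le C\lambda^q\log(1/\delta)$, and $\lambda^q\le1/\log(1+\lambda^{-q})$. ∎

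## Appendix B. Proof of Proposition 1

Let $\gamma_t$ be the coefficient of $g(w_t,\xi_t)$ in (3), and suppose $G=\|\nabla F(w_t)\|>\epsilon$. Put $\bar h=2(\epsilon+\tau_2)/(1-\tau_1)$. By (2), $G\le h_t\le(G/\epsilon)\bar h$. We claim that
$$\gamma_t\le\frac{G^2}{8\ell(G)(G+\tau_2)^2}.$$
For $G\ge\tau_2$, this follows from $\ell(h_t)\ge\ell(G)$. For $G<\tau_2$, it follows from $G^2/\ell(G)\ge\epsilon^2/\ell(\epsilon)$ and $G+\tau_2\le2(\epsilon+\tau_2)$.

Since $\|g(w_t,\xi_t)\|\le2(G+\tau_2)$, the step has length at most $r(G)/4$. Unbiasedness gives $\mathbb E\|g(w_t,\xi_t)\|^2\le2(G+\tau_2)^2$. Integrating Lemma 1(2) along the step and using independence, we get
$$\mathbb E[F(w_t)-F(w_{t+1})\mid w_t,h_t]\ge\gamma_tG^2-4\ell(G)\gamma_t^2(G+\tau_2)^2\ge\tfrac12\gamma_tG^2.$$

Let $A$ be the maximum in the statement. Since $\ell(h_t)\le(G/\epsilon)^2\ell(\bar h)$, the last expression is at least $\epsilon^2/(64A)$. Summing up to the first $\epsilon$-stationary iterate shows that its expected index is at most $64\Delta A/\epsilon^2$. Markov's inequality completes the proof. ∎

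## Appendix C. Proof of Theorem 1(a)

Since $E(\epsilon)\ge\epsilon r(\epsilon)/2$, we have $N\ge1$. For $\alpha>1$, note that $J/N=r(\epsilon)/r(u_0)$. This ratio equals $1$ if $u_0=\epsilon$. It is at most $2$ if $u_0=u_*$, because then $r(\epsilon)\le u_*/L_0=2r(u_*)$. Consequently,
$$J>2N\quad\Longrightarrow\quad u_0=\frac{\tau_2}{1+\tau_1}\ \text{ and }\ m=1.\tag{6}$$

**Step 1: Probes.** At a point with gradient norm $G$, call a probe *accurate* if its error is at most $\max\{u_0,G\}/4$. Since $\sigma(u)/u$ is nonincreasing, Lemma 2 applies with $s=\max\{u_0,G\}$.

We analyze an ideal run in which every inaccurate probe is replaced by the true gradient. There are at most $n_{\rm pr}$ probes, so the real and ideal runs coincide with probability at least $0.99$. An accurate probe satisfies
$$\|\hat g\|\ge2u_0\Rightarrow G\ge u_0,\qquad\|\hat g\|<2u_0\Rightarrow G\le3u_0,\qquad\|\hat g\|\le6u_0\Rightarrow G\le8u_0.$$

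**Step 2: Ordinary steps.** Consider an ordinary step from a point with $G>\epsilon$, and condition on the past. We show that
$$\mathbb E[\text{decrease of }F]\ge G\rho(G)/800\ge\epsilon r(\epsilon)/800.\tag{7}$$
The second inequality is Lemma 1(1).

Call the batch *good* if $\|\bar g-\nabla F(w)\|\le G/4$. By (5) and $\sigma(G)\le GB^{1/q}$, it is bad with probability at most $8\cdot10^{-4}$. For a good batch, Lemma 1(1) gives $\frac34\rho(G)\le64\eta\le\frac43\rho(G)$. Lemma 1(3) then gives
$$D:=\frac{F(w)-F(w^+)}\eta\ge\frac G4,\qquad F(w)-F(w^+)\ge\frac{G\rho(G)}{400}.$$
We now verify two facts:

- (i) A good proposal is rejected with probability at most $32\cdot10^{-4}$.
- (ii) Given any bad batch, the expected increase of $F$ is at most $G\rho(G)/2$.

*Case I: $\alpha\le1$ or $J\le2N$.* No proposal is rejected, so (i) holds. If $\alpha\le1$, then $\rho(G)=r(\epsilon)$. Otherwise $m\le2r(u_0)/r(\epsilon)$, so the epoch stays within distance $r(u_0)/32\le r(3u_0)/4$ of its starting point. Lemma 1 gives $G\le6u_0$ and
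$$\rho(G)\ge\min\{r(\epsilon),r(6u_0)\}\ge r(\epsilon)/12.$$
In both situations $\eta\le\rho(G)/4$ for every batch. The gradient norm on the segment is thus at most $2G$, which proves (ii).

*Case II: $\alpha>1$ and $J>2N$.* Here $m=1$, so $G\le3u_0$. Let $\hat D$ be the average in the slope test. Given the segment, its mean is $D$. If the gradient norm on the segment is at most $u$, each summand has $L^p$ norm at most $u+\sigma(u)$. By (5),
$$\mathbb E|\hat D-D|\le4\cdot10^{-4}\,(u+\sigma(u))B^{-1/q}.$$

For a good batch, the gradient norm on the segment is at most $5G/4\le15u_0/4$, so the wall test passes. Taking $u=2G$ gives $\mathbb E|\hat D-D|\le8\cdot10^{-4}G$. Since $D\ge G/4$, Markov's inequality proves (i).

For a bad batch, suppose the wall test passes. Its points have gradient norm at most $8u_0$, and their spacing is at most $r(u_0)/32\le r(8u_0)/4$. We may therefore take $u=16u_0$. By (6), $u+\sigma(u)=17\tau_2\le17\epsilon B^{1/q}$. The expected increase is at most
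$$\eta\,\mathbb E[-D\,\mathbf 1_{\{\hat D\ge0\}}]\le\eta\,\mathbb E|\hat D-D|\le\eta\epsilon\le G\rho(G)/2.$$
This proves (ii).

In both cases, the expected decrease is at least $(0.996/400-0.0004)\,G\rho(G)$, which proves (7).

**Step 3: Success probability.** At a certified step we have $G\ge u_0$, and the probe has error at most $G/4$. As for a good batch, $F$ decreases by at least
$$Gr(G)/400\ge u_0r(u_0)/400\ge m\epsilon r(\epsilon)/800.$$
The last inequality holds because either $m=1$ or $m\le2r(u_0)/r(\epsilon)$.

Let a clock advance by $1$ at each ordinary step and by $m$ at each certified step. Stop it at the first $\epsilon$-stationary iterate or at the end of the run. Summing the expected decreases shows that its expected final value is at most $800N$. On failure the clock reaches at least $3200N$. The ideal run thus fails with probability at most $1/4$, and the real run with probability at most $0.26$.

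**Step 4: Sample count.** There are at most $3201N$ ordinary steps. Their batches and slope tests cost at most $CNB$ samples. For $\alpha>1$ we have
$$1/v(u_0)\le B(u_0)\le B,\qquad JB(u_0)\le2^qNB.\tag{8}$$
The first chain uses $1/\log(1+x)\le1+1/x$. The second inequality is immediate if $J\le2N$. Otherwise, use $J/N\le u_0/\epsilon$ and (6) to obtain
$$JB(u_0)\le N(u_0/\epsilon)^q(2+2\tau_1)^q=2^qN(\tau_2/\epsilon)^q.$$

In both regimes $n_{\rm pr}\le C(1+J)$. By Lemma 2 and (8), the probes cost at most
$$C(1+J)\Big(1+\frac{\log(2+J)}{v(u_0)}\Big)\le C\mathcal T.\qquad∎$$

**Returning one point.** In the ideal run, a step from an $\epsilon$-stationary point is ordinary, and it increases $F$ by at most $\epsilon r(\epsilon)/32$. Let $\nu$ be the expected fraction of the unstopped clock spent on steps from such points. Then $(1-\nu)/800-\nu/32\le1/3200$, so $\nu\ge3/104$.

In the real run, the iterate at a uniformly random clock time is therefore $\epsilon$-stationary with probability above $0.01$. Take such a candidate from each of a constant number of independent runs. Estimate their gradients by Lemma 2, with $\lambda=\sigma(\epsilon)/\epsilon$ and a small constant $\delta$. The candidate with the smallest estimated norm is $2\epsilon$-stationary with probability at least $1/2$, and the total cost is $O(\mathcal T)$.

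## Appendix D. Lemma 3 and Proof

Here $\ell$ and $\sigma$ are general. A *model instance* is a function $f$ on $\mathbb R^n$ with an unbiased gradient oracle $g$ such that:

- **(M1)** $f(0)-\inf f\le\Delta$, the gradient is bounded and Lipschitz, and $\langle\nabla f(x),x\rangle$ is bounded below.
- **(M2)** $\|\nabla^2f\|\le\frac12\ell(\|\nabla f\|)$ almost everywhere.
- **(M3)** $\|g-\nabla f\|_p\le\sigma(\|\nabla f\|/2)$, and $g$ is exact wherever $\|\nabla f\|<2\epsilon$.

Given queries $x_0,x_1,\dots$, coordinate $i$ is *hidden at time $t$* if it is zero in all the answers $g(x_{t'},\xi_{t'})$ with $t'<t$.

**Lemma 3 (Embedding).** Fix a random model instance with uniform bounds in (M1), an integer $T$, and $\iota>0$. There are a dimension $d$, a map $\pi:\mathbb R^d\to\mathbb R^d$, an independent random $d\times n$ matrix $U$, and a random instance $F$ satisfying Assumptions 1 and 2, with the following properties. For any algorithm run on $F$, put $x_t=U^\top\pi(w_t)$. Then:

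1. The answer at $w_t$ is a fixed function of $U$, $w_t$ and $g(x_t,\xi_t)$.
2. $\|\nabla F(w_t)\|\ge\|\nabla f(x_t)\|-\epsilon/2$.
3. With probability at least $0.99$, $|x_{t,i}|\le\iota$ for all $t\le T$ and all $i$ hidden at time $t$.

**Proof.** Let $\bar G$ bound $\|\nabla f\|$. For large $R$, choose a smooth radial $1$-Lipschitz map $\pi$ into the ball of radius $3R$ that is the identity on the ball of radius $2R$ and has second derivative $O(1/R)$. Choose a smooth convex $\Gamma\ge0$ that vanishes on $[0,1]$ and has slope $2\bar G$ on $[2,\infty)$. Let $U$ be the first $n$ columns of a Haar orthogonal matrix $Q$. With $x=U^\top\pi(w)$, define
$$F(w)=f(x)+R\,\Gamma(\|w\|/R).$$
The oracle returns $D\pi(w)^\top Ug(x,\xi)+\Gamma'(\|w\|/R)\,w/\|w\|$. This gives part 1, unbiasedness and the gap bound.

We compare gradient norms in three regions.

- For $\|w\|\le R$, the norms of $\nabla F(w)$ and $\nabla f(x)$ agree.
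- For $\|w\|\ge2R$, we have $\|\nabla F(w)\|\ge\bar G$.
- In between, (M1) gives
$$\|\nabla F(w)\|^2\ge\|\nabla f(x)\|^2+2\Gamma'\,\frac{\langle\nabla f(x),x\rangle}{\|w\|}\ge\|\nabla f(x)\|^2-O(1/R).$$

The local Lipschitz constant of $\nabla F$ at $w$ is at most $\frac12\ell(\|\nabla f(x)\|)+O(1/R)$. All these error terms are independent of $d$. Since $\ell$ is positive and uniformly continuous on $[0,\bar G]$, a large $R$ gives Assumption 1 and part 2. Wherever the oracle is noisy, part 2 gives $\|\nabla F\|\ge\|\nabla f\|/2$, so (M3) gives Assumption 2.

For part 3, condition on the model instance, the samples and the algorithm's seed. Put $\bar w_t=\pi(w_t)$. Let $V_t$ be spanned by $\bar w_0,\dots,\bar w_{t-1}$ and the columns of $U$ that are not hidden at time $t$. The run up to the choice of $w_t$ can be generated by successively revealing the vectors $Q^\top\bar w_{t'}$ and these columns. By induction and Haar invariance, the restriction of $Q^\top$ to $V_t^\perp$ is then conditionally a uniform isometry onto $(Q^\top V_t)^\perp$.

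Let $e_t$ be the normalized component of $\bar w_t$ orthogonal to $V_t$, or zero if there is none. The nonzero $e_t$ are orthonormal, and $\mathbb E\|U^\top e_t\|^2\le n/(d-n-T)$. Put $\delta=\min\{1/2,\iota/(4R)\}$. For large $d$, we have $\sum_{t\le T}\|U^\top e_t\|^2\le\delta^2$ with probability at least $0.99$.

On this event write $\bar w_t=a+a'$, where $a\in\operatorname{span}(e_0,\dots,e_t)$ and $a'$ lies in the span of the non-hidden columns. Then $\|U^\top a\|\le\delta\|a\|$, so $|\langle a,a'\rangle|\le\delta\|a\|\|a'\|$. It follows that $9R^2\ge(1-\delta^2)\|a\|^2$, so $\|a\|\le4R$. A hidden column is orthogonal to $a'$, and hence $|x_{t,i}|\le\delta\|a\|\le\iota$. ∎

## Appendix E. Proof of Theorem 1(b) and the Lower Bound in Theorem 2

Both statements follow from this claim, valid for general $\ell$ and $\sigma$:
$$T^*\ge c\,\Delta\,\ell(u)B(u)/u^2\qquad\text{whenever }u\ge\epsilon\text{ and }\Delta\ge C_*E(u).\tag{9}$$

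**The standard chain.** Let $\Psi(a)=\exp(1-(2a-1)^{-2})$ for $a>1/2$, and $\Psi(a)=0$ otherwise. Let $\Phi(a)=\sqrt e\int_{-\infty}^ae^{-s^2/2}ds$. Carmon et al. (2020) define
$$H_n(x)=-\Phi(x_1)+\sum_{i=2}^n\big[\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)\big].$$
We use the following properties (Arjevani et al., 2023, Lemma 2).

- **(H1)** $\|\nabla^2H_n\|\le152$ and $|\partial_iH_n|\le23$.
- **(H2)** If $|x_n|<1$, then $|\partial_iH_n(x)|>1$ for some $i$.
- **(H3)** If $|x_i|\le1/2$ for all $i>j$, then $\partial_iH_n(x)=0$ for all $i>j+1$.

The formula also shows that $|H_n|\le12n$ and $\partial_iH_n\le0$. Moreover, $\langle\nabla H_n(x),x\rangle$ is bounded, since $a\Psi'(a)$ and $a\Phi'(a)$ are bounded.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $Z\sim\mathrm{Bernoulli}(\theta)$, direct calculation gives
$$\mathbb E|Z/\theta-1|^p\le2(1-\theta)\theta^{1-p}.\tag{10}$$

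**The function.** Let $\zeta(0)=0$ and $\zeta'(a)=-\chi(2|a|-1)$. Define
$$f_1(x)=\Big(1-\chi\Big(\frac{x_n-1}n\Big)\Big)(H_n(x)+12n)+\zeta(x_n).$$
By (H1), its Hessian is bounded by an absolute constant $C_1$. Every contribution to every partial derivative is nonpositive. Hence $\|\nabla f_1\|\ge1$ everywhere: use (H2) if $|x_n|<1$, and $\zeta'=-1$ otherwise. For $x_n\ge n+1$, the function depends only on $x_n$ and has slope $-1$.

Put $W=4C_1r(u)$, and set $f(x)=2uWf_1(x/W)$ for $x_n\le(n+1)W$. In this region $\|\nabla f\|\ge2u$ and $\|\nabla^2f\|\le\ell(u)/2$. Continue $f$ as a function of $x_n$ alone with slope $-\varsigma$, where $\varsigma$ starts at $2u$ and solves $\varsigma'=-\ell(\varsigma)/2$. After a finite distance $\varsigma$ reaches zero, and from there we keep $f$ constant. Thus (M2) holds.

The continuation lowers $f$ by $2E(2u)\le8E(u)$, so
$$f(0)-\inf f\le52nuW+8E(u).$$
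Take $n=\lfloor\Delta/(104uW)\rfloor$. Since $uW\le8C_1E(u)$, a large $C_*$ ensures that $n\ge2$ and that the gap is at most $\Delta$. Also, $\langle\nabla f(x),x\rangle$ is bounded below, because $a\zeta'(a)\ge0$ for $a<0$ and $f$ is constant for large $x_n$. Thus (M1) holds.

**The oracle.** Let $j(x)$ be the largest index $j$ with $|x_j|>W/4$, or $0$ if there is none. Return $\nabla f(x)$, except that when $j(x)<n$, coordinate $j(x)+1$ is multiplied by $Z/\theta$. Here $\theta=\min\{1,(92u/\sigma(u))^q\}$. That coordinate of $\nabla f$ has magnitude at most $46u$, so (10) bounds the $L^p$ norm of the noise by $\sigma(u)$. Thus (M3) holds.

Apply Lemma 3 with $\iota=W/4$ and $T=\lfloor n/(10\theta)\rfloor$. On the event in part 3, (H3) shows that the largest non-hidden index grows by at most $Z_t$ at query $t$. By Markov's inequality, $\sum_{t<T}Z_t<n$ with probability at least $0.9$. When both events hold, coordinate $n$ stays hidden, and $\|\nabla F(w_t)\|\ge2u-\epsilon/2>\epsilon$ for all $t\le T$. Hence $T^*\ge n/(10\theta)$, which is (9). ∎

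## Appendix F. Proof of Theorem 1(c) and Remark 1

We may assume $\tau_1+\tau_2>0$, since otherwise $\mathcal T=NB$. Rescaling the argument and the values of $F$ leaves $T^*,N,B,J$ and $v(u_0)$ unchanged. We may therefore take $L_0=L_1=C_2$, a constant depending only on $\alpha$ that is chosen below. Then $\epsilon\le u_*=1$. Put
$$k=\Big\lfloor\frac\Delta{60\epsilon}\Big\rfloor,\qquad\bar v=2\cdot6^q(\alpha-1)\int_1^\infty\frac{v(u)}{u^\alpha}\,du,\qquad T=\Big\lfloor\frac{k\log k}{12\bar v}\Big\rfloor.$$
Steps 1–5 show that $T^*>T$ when $k$ is at least a large absolute constant $k_0$.

**Step 1: The walls.** For $K\ge1$, define
$$\varphi(a)=\min\{K,\ |a|^{-1/(\alpha-1)}-1\}\ \text{ for }|a|\le1,\qquad\varphi(a)=0\ \text{ otherwise}.$$
Put $\psi(a)=\int_{-\infty}^a\varphi$ and $h=\psi(1)$. The function $\varphi$ is Lipschitz, and
$$|\varphi'|\le\frac{(1+\varphi)^\alpha}{\alpha-1}\ \text{ a.e.},\qquad h\ge2K(K+1)^{1-\alpha}\ge K^{2-\alpha}.\tag{11}$$
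Also $h\to\infty$ as $K\to\infty$, because $1/(\alpha-1)\ge1$.

Let $\kappa$ be smooth, with $0\le\kappa'\le1$, $\kappa(a)=a$ on $[-2,2]$, and $\kappa'=0$ outside $[-3,3]$. For $1\le j\le k$, draw independently a fair bit $\beta_j$ and a position $\omega_j$ uniform on $[10j,10j+1]$. Wall $j$ is *present* if $\beta_j=1$.

Put $n=T+1$. For $x=(s,y,z)\in\mathbb R\times\mathbb R^k\times\mathbb R^n$, define
$$A_j=\kappa(s-\omega_j)-y_j,\qquad S=\sum_j\beta_j\psi(A_j).$$
The derivative $\partial_sA_j$ vanishes unless $s\in I_j=[10j-3,10j+4]$. These intervals are disjoint, and the last one ends at $s_0=10k+4$.

For $i\in\{0,n\}$, let $\zeta_i(0)=0$ and $\zeta_i'(s)=-4\epsilon(1-\chi(s-s_0-i))$. Define
$$P(s,z)=\zeta_n(s)-\zeta_0(s)+2\chi\Big(\frac{s-s_0}n\Big)(H_n(z)-12n),$$
$$f=\zeta_0(s)+S+\chi(S/h)\,P(s,z).$$
The function $P$ is nonpositive and vanishes for $s\le s_0$. Both $P$ and $\nabla P$ are bounded independently of $K$, and $\nabla^2P$ is bounded by an absolute constant. We choose $K$ last, sufficiently large in terms of $k,n$ and $\alpha$.

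**Step 2: Conditions (M1) and (M2).** For large $h$ we have $\chi(S/h)|P|\le S$. Hence $f\ge\zeta_0\ge-4\epsilon(10k+5)\ge-\Delta$, while $f(0)=0$.

The gradient is bounded and Lipschitz, uniformly in the random choices. The derivative $\partial_{y_j}f$ vanishes for $|y_j|>4$. The derivative $\partial_sf$ is negative for $s\le0$ and vanishes for $s\ge s_0+n+1$. Together with the bound on $\langle\nabla H_n(z),z\rangle$, this proves (M1).

Put $\mu=1+\chi'(S/h)P/h$, which lies in $[1/2,1]$ for large $h$. Put $\Theta=(\sum_j\beta_j\varphi(A_j)^2)^{1/2}$. Since $\partial_{y_j}f=-\mu\beta_j\varphi(A_j)$, we have $\|\nabla f\|\ge\Theta/2$.

At any point, at most one of the $\partial_sA_j$ is nonzero. The matrix with columns $\nabla A_j$ thus has norm at most $\sqrt2$. By (11),
$$\|\nabla S\|\le\sqrt2\,\Theta,\qquad\|\nabla^2S\|\le C(1+\Theta)^\alpha,\qquad\Theta^2\le(\sqrt kK)^{2-\alpha}\Theta^\alpha\le\sqrt k\,h\,\Theta^\alpha.$$
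Almost everywhere, with $\chi$ and its derivatives evaluated at $S/h$,
$$\nabla^2f=\nabla^2\zeta_0+\mu\nabla^2S+\chi\nabla^2P+\frac{\chi'}h(\nabla S\nabla P^\top+\nabla P\nabla S^\top)+\frac{\chi''P}{h^2}\nabla S\nabla S^\top.$$
For large $h$, the last two terms have norms at most $\Theta$ and $\Theta^\alpha$. Hence $\|\nabla^2f\|\le C(1+\|\nabla f\|^\alpha)$, with $C$ depending only on $\alpha$. Choosing $C_2=2C$ proves (M2).

For $s\le s_0$ we have $f=-4\epsilon s+S$. If $s\in I_j$, then $|\partial_sf|+|\partial_{y_j}f|\ge4\epsilon$. If $s$ lies in no $I_j$, then $\partial_sf=-4\epsilon$. Therefore
$$\|\nabla f\|\ge2\epsilon\qquad\text{for }s\le s_0.\tag{12}$$

**Step 3: The oracle.** For $a>0$, put $X=(6a/\sigma(a))^q$ and $\theta(a)=X/(1+X)$. Put $\theta(0)=0$. If $s\in I_j$ and $a=\beta_j\varphi(A_j)>0$, return
$$g=\nabla f+\big(Z/\theta(a)-1\big)\,a\nabla A_j,\qquad Z\sim\mathrm{Bernoulli}(\theta(a)).$$
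Elsewhere return $\nabla f$. When $Z=0$, wall $j$ is omitted from the answer.

Since $p\le2$, we have $(1-\theta)\theta^{1-p}\le X^{1-p}=(\sigma(a)/(6a))^p$. By (10), the $L^p$ norm of the noise is at most
$$\tfrac{2\sqrt2}6\,\sigma(a)\le\sigma(a/2)\le\sigma(\|\nabla f\|/2).$$
With (12), this proves (M3). We also have $-\log(1-\theta(a))\le6^qv(a)$.

Apply Lemma 3 to this instance on $\mathbb R^{1+k+n}$, with $\iota=1/4$. Given $U$ and the algorithm's seed, part 1 of that lemma makes each query $x_t$ a function of the earlier answers of $g$.

**Step 4: An auxiliary run misses a wall.** We define a second run using the same randomness. Declare wall $j$ *found* at the first query with $s\in I_j$, $|y_j|\le1/4$, $\beta_j\varphi(A_j)>0$ and $Z=1$. Answer each query by the rule of Step 3, applied to the function
$$\zeta_0+P+\sum_{j\text{ found}}\psi(A_j).$$
The sum includes a wall found at the current query, and unfound walls are treated as absent.

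Condition on $U$, the seed, all $T$ answers, and the discovery times and positions of the found walls. The likelihood involves an unfound pair $(\beta_j,\omega_j)$ only through the factor
$$\prod_t\big(1-\theta(\beta_j\varphi(A_j(x_t)))\big).$$
The product runs over the $T_j$ queries with $s\in I_j$ and $|y_j|\le1/4$. The unfound pairs are therefore conditionally independent. Wall $j$ is present with conditional probability $\mathcal L_j/(1+\mathcal L_j)$, where $\mathcal L_j$ is the prior average of this factor over $\omega_j$ when $\beta_j=1$.

For $|y_j|\le1/4$ we have $\varphi(A_j)=\varphi(s-\omega_j-y_j)$. The density of $\omega_j$ is at most one, and $v$ is nondecreasing. So each of these queries satisfies
$$\mathbb E_{\omega_j}\big[-\log(1-\theta(\varphi(A_j)))\big]\le2\cdot6^q\int_0^1v\big(a^{-1/(\alpha-1)}\big)\,da=\bar v.$$
Jensen's inequality gives $\mathcal L_j\ge e^{-T_j\bar v}$.

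For large $k$, with probability at least $0.99$, at least $k/3$ walls are absent and hence unfound. Consider any transcript with at least $k/3$ unfound walls. Since $\sum_jT_j\le T$, at least $k/6$ of them have $T_j\le6T/k$. Each of these is present with conditional probability at least $1/(2\sqrt k)$. The conditional probability that none is present is at most $e^{-\sqrt k/12}\le0.01$. Thus, with probability at least $0.98$, some present wall is never found.

**Step 5: The real run fails.** Suppose this event occurs, and that the event in Lemma 3(3) occurs for the real run. Both hold with probability at least $0.97$. We show by induction that the two runs coincide.

If the earlier answers agree, then $y_j$ is hidden for every wall not yet found, so $|y_j|\le1/4$.

- If $s\le s_0$, an unfound wall with $s\notin I_j$ has $|A_j|>1$ and contributes no gradient. An unfound wall with $s\in I_j$ either contributes nothing to the answer or is found now.
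- If $s>s_0$, the missed wall has $A_j\ge7/4$. Hence $S\ge h$, $\chi(S/h)=1$ and $\chi'(S/h)=0$. Unfound walls again contribute no gradient.

In both cases the answers agree.

By (H3), each answer increases the largest non-hidden index of $z$ by at most one. Since $n>T$, the coordinate $z_n$ stays hidden. Every point $x_t$ with $t\le T$ now has $\|\nabla f(x_t)\|\ge2\epsilon$:

- for $s\le s_0$, by (12);
- for $s_0<s\le s_0+n$, because $\partial_sf\le-4\epsilon$;
- for $s>s_0+n$, because $\|\nabla_zf\|=2\|\nabla H_n(z)\|>2$.

By Lemma 3(2), the algorithm fails. Hence $T^*\ge k\log k/(12\bar v)$ for $k\ge k_0$.

**Step 6: Evaluating the bound.** We show that $\bar v\le Cv(u_0)u_0^{1-\alpha}$. Note that $\sigma(u_0)/u_0\le1+2\tau_1$. First let $u\ge u_0$.

- If $\tau_1\ge1$, then $u/\sigma(u)\le1/\tau_1\le3u_0/\sigma(u_0)$, so $v(u)\le3^qv(u_0)$.
- If $\tau_1<1$, then $v(u_0)\ge c$ and $v(u)\le v(u_0)+q\log(u/u_0)$.

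In either case the integral over $[u_0,\infty)$ has the required bound.

If $u_0>1$, then $u_0=\tau_2/(1+\tau_1)\le\tau_2$ and $\sigma(u_0)\le2\tau_2$. Hence $v(u_0)\ge c(u_0/\tau_2)^q$. Since $v(u)\le(u/\tau_2)^q$ and $q\ge\alpha$, the integral over $[1,u_0]$ also has the required bound.

We have $J\le C(\Delta/\epsilon)u_0^{\alpha-1}\le C(k+1)u_0^{\alpha-1}$. So $T^*\ge cJ\log k/v(u_0)$ when $k\ge k_0$. For every $k$, including $k<k_0$, it follows that
$$\frac{J\log(1+J)}{v(u_0)}\le CT^*+C\,\frac{J(1+\log u_0)}{v(u_0)}.$$
Since $1/v(u_0)\le C(1+\tau_1)^q$ and $u_0^{\alpha-1}(1+\log u_0)\le u_0^q$, the last term is at most
$$C\,\frac\Delta\epsilon\big((1+\tau_1)u_0\big)^q\le C\,\frac\Delta\epsilon(1+\tau_1+\tau_2)^q\le CNB.$$
The final inequality uses $\epsilon\le1$. Part (b) now gives $\mathcal T\le CT^*$. ∎

**Proof of Remark 1.** Use $\theta(a)=1/2$ for all $a>0$. After embedding, the noise has norm at most
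$$\|a\nabla A_j\|\le\|\nabla f\|+4\epsilon\le\|\nabla F\|+5\epsilon.$$
Thus (2) holds with $\tau_1=1$. This replaces (M3), which Lemma 3 uses only to verify the noise bound. Steps 4 and 5 apply with $\bar v=2\log2$ and give the lower bound $ck\log k$. ∎

## Appendix G. Proof of the Upper Bound in Theorem 2

We first show that
$$E(\|\nabla F(w)\|)\le F(w)-\inf F.\tag{13}$$
Assume $\nabla F(w)\ne0$, follow the unit-speed negative gradient flow from $w$, and let $G(t)$ be the gradient norm. Then $\frac d{dt}F=-G$, and $|\frac d{dt}E(G)|\le r(G)\ell(G)=G$ almost everywhere. So $F-E(G)$ is nonincreasing. The function $G$ takes arbitrarily small values, since otherwise the flow would exist forever and drive $F$ to $-\infty$. This proves (13).

If $E(\infty)\le\Delta$, then $\ell(u)/u^2$ is unbounded on $[\epsilon,\infty)$, so $\mathcal Q(\Delta)=\infty$ and there is nothing to prove. Otherwise define $\bar u$ by $E(\bar u)=\Delta$, and write $\mathcal Q=\mathcal Q(\Delta)$. By (13), $\|\nabla F\|\le\bar u$ wherever $F\le F(0)$.

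**The algorithm.** Start with $w=0$ and $s=\bar u$. While $s>\epsilon$, compute $\hat g$ at $w$ by Lemma 2 with $\lambda=\sigma(s)/s$, and act as follows.

- If $\|\hat g\|\le3s/8$, halve $s$.
- Otherwise, put $s^+=\min\{2s,\bar u\}$, move a distance $s/(8\ell(s^+))$ along $-\hat g$, and replace $s$ by $s^+$.

**Correctness.** Suppose each estimate has error at most $s/8$. We show that $\|\nabla F(w)\|\le s$ and $F(w)\le F(0)$ are preserved. This is clear for a halving.

For a move, consider the maximal initial part of the segment on which the gradient has changed by at most $s/8$. On this part $F$ decreases at rate at least $s/8$, so the gradient norm is at most $\min\{9s/8,\bar u\}\le s^+$. The gradient therefore changes at rate at most $\ell(s^+)$, and this part is the whole segment. The move preserves both properties and lowers $F$ by at least $(s^+)^2/(256\ell(s^+))$.

**Sample count.** For $\epsilon\le u\le\bar u$ we have $B(u)\le(\mathcal Q/\Delta)\,u^2/\ell(u)$. Hence $\sum_{\rm moves}B(s^+)\le256\mathcal Q$. We bound the sum of $B(s)$ over three kinds of rounds.

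- Each move has $B(s)\le2^qB(s^+)$.
- Each halving at level $s$, except the first at that level, can be charged to a distinct earlier move with $s^+=s$.
- The first halvings at the levels $2^{-i}\bar u$ contribute at most $\frac83\mathcal Q$ in total, because $s^2/\ell(s)\le\frac83(E(s)-E(s/2))$.

Thus $\sum_{\rm rounds}B(s)\le C_3\mathcal Q$ for a constant $C_3$ depending only on $p$. Since $B(s)\ge1$, this also bounds the number of rounds.

Use $\delta=1/(2+2C_3\mathcal Q)$ in Lemma 2, and abort before the sum would exceed $C_3\mathcal Q$. With probability at least $1/2$, all estimates are accurate, and the algorithm stops with $\|\nabla F(w)\|\le s\le\epsilon$. Each round costs at most $CB(s)\log(1/\delta)$ samples, so the total is at most $C\mathcal Q\log(2+\mathcal Q)$. ∎
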